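# Exploiting Feature Heterogeneity When the Interfering Tasks Are Unknown

Claude

*Autonomous unpublished manuscript*

***Abstract*—In federated multi-task learning (FMTL), a task can borrow the samples of the other tasks, relabeled as zero, if its predictor is nearly orthogonal to all of their features. We ask what remains of this gain when orthogonality fails for some pairs of tasks and nobody knows which. One unknown exception per task defeats every label-free weighting of the borrowed datasets. We replace weighting by a matrix clipping rule computed from the features alone. Let $L$ be the excess risk of a single regression that receives all the samples. Suppose that each predictor has mean square at most $\Delta_1\ge\Delta_2\ge\cdots$ on the other tasks, taken in an unknown order. Clipping shows that the minimax excess risk is at most $\min_q\{(q+1)L+(L\sum_{j>q}\Delta_j)^{1/2}\}$ for arbitrary deterministic features. Above a logarithmic noise floor, we prove a matching worst-case lower bound for every sequence $\{\Delta_j\}$. We extend the guarantee to random features with arbitrarily few samples per task, and to an unknown low-dimensional representation, where it improves on the parameter-counting rate.**

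## I. Introduction

In federated learning [1], clients train models together on data whose distribution varies from one client to another. Liu, Yang, and Shen [2] observed that this variation can help generalization. They study $M$ linear regression tasks in which the head of each task has mean-square output at most $\Delta$ on the features of every other task. The samples of the other tasks can then be given the label zero and added to its training set, with suitable weights. This is related to learning with "non-examples" [3], except that the tasks supply the non-examples for each other.

The assumption concerns all $M(M-1)$ ordered pairs of tasks. It fails if two tasks happen to be similar, or if one client reports false features. Whether it holds for a given pair also depends on the head that is to be learned. In this work, we ask *whether the gain survives when each task interferes with an unknown set of other tasks*. We show that it does, and that the interfering tasks never have to be identified.

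Robust multi-task learning [4]–[7] pools the labels of related tasks in the presence of a common set of outlier tasks. In [7], the usual eigenvalue conditions are relaxed to a balancedness condition on the second moments. In our problem the heads need not be similar, the exceptional set differs from task to task, and no spectral condition is imposed. Work on shared representations [8]–[10] exploits low rank but not cross-task orthogonality. If the interfering pairs were known, each head would lie in a known intersection of ellipsoids, a setting covered by [11]. Here it lies in a union of up to $(M-1)!$ such sets.

We make three contributions.

- First, we show that label-free weighting can lose a factor of order $M$ with one unknown exception per task. We introduce *clipped augmented datasets* and bound their excess risk for every interference profile. No labels are exchanged between tasks, and the profile need not be known.

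- Second, we prove a matching lower bound for every profile, in the worst case over the feature geometry, whenever the rate exceeds a logarithmic multiple of the per-task noise level. With $q$ unrestricted exceptions per task and exact orthogonality otherwise, $M$ tasks cost exactly as much as $q+1$ tasks.

- Third, we treat an unknown representation. If $V$ is the parameter-counting rate of representation learning, a semidefinite program attains $\mathcal O((q+1)L+\sqrt{\Delta V})$. This is optimal in an explicit range of parameters.

**Notations.** Matrices are bold, $\mathbf A^+$ is the pseudoinverse, and $\preceq$ is the positive semidefinite (PSD) order. We write $\|w\|_{\mathbf A}^2=w^T\mathbf Aw$ and $[M]=\{1,\dots,M\}$. Logarithms are natural. The letter $C$ denotes an absolute constant that may change between occurrences.

## II. Problem Formulation

There are $M\ge2$ tasks, distributed in any way over the clients. Let $\mathcal D^c$ collect the samples of task $c$ from all clients. We take $|\mathcal D^c|=n_0$ and $n=Mn_0$. A sample $(z,y)\in\mathcal D^c$ satisfies
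$$y=z^Tw_c^*+\epsilon,\qquad z\in\mathbb R^d.$$
The features are independent and have finite second moments. Their laws may differ from sample to sample, so intra-task heterogeneity and deterministic features are both included. Given the features, the noises are independent and centered, with variance at most $\sigma^2$. By *Gaussian noise* we mean $\mathcal N(0,\sigma^2)$ with $\sigma$ known. Define
$$\mathbf A_c=\frac1{n_0}\sum_{(z,y)\in\mathcal D^c}zz^T,\qquad \mathbf\Lambda^c=\mathbb E\mathbf A_c,\qquad \tau=\frac{\sigma^2}{n_0},\qquad L=\frac{\sigma^2d}{n}.$$
These matrices may be singular.

**Excess Risk.** Let $\bar Q^c$ be the average of the feature laws in $\mathcal D^c$. Predictors $\{\hat f_c\}$ have excess risk
$$\mathcal E=\frac1M\sum_{c\in[M]}\mathbb E_{z\sim\bar Q^c}\big(\hat f_c(z)-z^Tw_c^*\big)^2.$$
For linear predictors this equals $\frac1M\sum_c\|\hat w_c-w_c^*\|^2_{\mathbf\Lambda^c}$. With deterministic features, separate least squares guarantees $\mathbb E\mathcal E\le ML$.

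**Interference Profile.** Fix $\infty\ge\Delta_1\ge\dots\ge\Delta_{M-1}\ge0$.

*Assumption 1:* For each $c$, the other tasks can be listed in an order $b_1,\dots,b_{M-1}$ such that $\|w_c^*\|^2_{\mathbf\Lambda^{b_j}}\le\Delta_j$ for all $j$.

The order is unknown and may depend on $c$. We call such heads *admissible*. Assumption 4 of [2] implies Assumption 1 with $\Delta_j\equiv\Delta$. The *$(q,\Delta)$-profile* has $q$ infinite entries followed by entries equal to $\Delta$, so it allows $q$ unrestricted exceptions per task.

Our results are expressed through
$$T_q=\sum_{j>q}\Delta_j,\qquad \Psi=\min_{0\le q<M}\Big\{(q+1)L+\sqrt{LT_q}\Big\}.\tag{1}$$
The same expression governs kernel regression [12], with $\Delta_j$ in place of the kernel eigenvalues and $L$ in place of the inverse sample size. For example, if $\Delta_j=j^{-\alpha}$ with fixed $\alpha>1$ and $M^{-\alpha-1}\le L\le1$, then $\Psi$ has order $L^{\alpha/(\alpha+1)}$.

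## III. Clipped Augmented Datasets

For a PSD matrix $\mathbf R^c$, consider
$$\hat w_c=(\mathbf A_c+\mathbf R^c)^+\frac1{n_0}\sum_{(z,y)\in\mathcal D^c}zy.\tag{2}$$
This minimizes the average squared error on $\mathcal D^c$ plus $\|w\|^2_{\mathbf R^c}$. When each task has its own client, the augmented estimator of [2] is (2) with $\mathbf R^c=\sum_{b\ne c}\beta^c_b\mathbf A_b$ and weights $\beta_b^c\ge0$.

*Proposition 1:* Let $n_0\ge d\ge M^2$, let the noise be Gaussian, and take the $(1,0)$-profile, for which $\Psi=2L$. There are deterministic features for which every choice of weights made without labels has worst-case expected excess risk at least $ML/2$.

*Proof:* Reserve one coordinate for each unordered pair of tasks, and call the remaining coordinates common. At least $d/2$ are common. Let $\mathbf A_c$ project onto the common coordinates and those of the pairs containing $c$.

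Any multiple of the coordinate vector of $\{b,c\}$ is an admissible head for $c$. The estimator shrinks this coordinate by $1/(1+\beta_b^c)$, so its bias is unbounded unless $\beta_b^c=0$. If all weights vanish, the variance is at least $\tau d/2=ML/2$. ∎

**Parallel Sums.** We limit the influence of a dataset separately in each direction. The parallel sum [13] of PSD matrices is defined by
$$\|w\|^2_{\mathbf A:\mathbf R}=\min_u\big\{\|w-u\|^2_{\mathbf A}+\|u\|^2_{\mathbf R}\big\}.\tag{3}$$
From (3), $\mathbf A:\mathbf R$ is at most $\mathbf A$, is at most $\mathbf R$, and is increasing in $\mathbf R$. It is continuous along decreasing sequences of $\mathbf R$, because infima commute.

The minimum is attained at $u=(\mathbf A+\mathbf R)^+\mathbf Aw$, which gives
$$\mathbf A:\mathbf R=\mathbf A^{1/2}(\mathbf I-\mathbf H)\mathbf A^{1/2},\qquad \mathbf H=\mathbf A^{1/2}(\mathbf A+\mathbf R)^+\mathbf A^{1/2}.\tag{4}$$
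Here $0\preceq\mathbf H\preceq\mathbf I$, and $\mathbf H$ vanishes on the kernel of $\mathbf A$. Hence the degrees of freedom $\mathrm{df}(\mathbf A,\mathbf R)=\mathrm{tr}\,\mathbf H$ are decreasing in $\mathbf R$ and continuous along decreasing sequences.

If $\mathbf R$ is invertible, then $\mathbf A:\mathbf R=\mathbf R(\mathbf A+\mathbf R)^{-1}\mathbf A$, so
$$\mathrm{df}(\mathbf A,\mathbf R)=\mathrm{tr}\big(\mathbf R^{-1}(\mathbf A:\mathbf R)\big).\tag{5}$$
For any PSD $\mathbf R$, the minimizer satisfies $\mathbf A(w-u)=\mathbf Ru$, and therefore
$$\|w-u\|^2_{\mathbf A}=(w-u)^T\mathbf Ru\le\tfrac14\|w\|^2_{\mathbf R}.\tag{6}$$

**Clipping.** For $\mathcal I\subseteq[M]$ and $s>0$, the server iterates
$$\mathbf R_0=\frac1s\sum_{b\in\mathcal I}\mathbf A_b,\qquad \mathbf R_{t+1}=\frac1s\sum_{b\in\mathcal I}\mathbf A_b:\mathbf R_t.\tag{7}$$
Since $\mathbf R_1\preceq\mathbf R_0$ and the update is monotone, the sequence decreases. Its limit $\mathbf R=\mathbf R(\mathcal I,s)$ satisfies
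$$s\mathbf R=\sum_{b\in\mathcal I}\mathbf A_b:\mathbf R.\tag{8}$$
The *clipped estimator* is (2) with $\mathbf R^c=\mathbf R([M]\setminus\{c\},s)$.

The starting point of (7) is ordinary augmentation with weight $1/s$. At the limit, each zero-labeled dataset may be fitted with a private correction $u$, which is charged the same penalty as the head itself.

The matrix in (8) is a known object. For positive definite inputs and $s<|\mathcal I|$, it is a rescaled log-determinant $\alpha$-divergence mean [14]. For rank-one inputs, (8) is an M-estimation equation for scatter [15]. Its use here rests on the following lemma.

*Lemma 1:* For arbitrary PSD matrices $\mathbf A_1,\dots,\mathbf A_M$, the following hold.

(a) For every $w$ and every $\mathcal Q\subseteq\mathcal I$ with $|\mathcal Q|<s$,
$$\|w\|^2_{\mathbf R(\mathcal I,s)}\le\frac1{s-|\mathcal Q|}\sum_{b\in\mathcal I\setminus\mathcal Q}\|w\|^2_{\mathbf A_b}.$$

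(b) $\sum_{b\in\mathcal I}\mathrm{df}(\mathbf A_b,\mathbf R(\mathcal I,s))\le sd$.

(c) $\sum_{c\in[M]}\mathrm{df}(\mathbf A_c,\mathbf R^c)\le(s+1)d$.

*Proof:* (a) In (8), bound $\mathbf A_b:\mathbf R$ by $\mathbf R$ for $b\in\mathcal Q$ and by $\mathbf A_b$ otherwise.

(b) Restrict to the range of $\mathbf R_0$. There every $\mathbf R_t$ is invertible, by induction: if $\mathbf R_t\succ0$, then (3) vanishes only when $\mathbf Aw=0$. By (5),
$$\sum_{b\in\mathcal I}\mathrm{df}(\mathbf A_b,\mathbf R_t)=s\,\mathrm{tr}(\mathbf R_t^{-1}\mathbf R_{t+1})\le sd.$$
Now let $t\to\infty$.

(c) Put $\mathbf S=\mathbf R([M],s+1)$. Since $\mathbf A_c:\mathbf S\preceq\mathbf S$, equation (8) gives $s\mathbf S\preceq\sum_{b\ne c}\mathbf A_b:\mathbf S$. By induction, $\mathbf S$ lies below every iterate (7) for $\mathcal I=[M]\setminus\{c\}$. Thus $\mathbf S\preceq\mathbf R^c$, and (c) follows from (b) applied to $\mathbf S$. ∎

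Part (a) holds for all $\mathcal Q$ simultaneously, although $\mathbf R$ is computed without reference to $\mathcal Q$. This is why the exceptions need not be found.

## IV. Excess Risk Upper Bound

### A. Deterministic features

*Theorem 1:* Suppose that the features are deterministic and Assumption 1 holds. For every integer $0\le q<\min\{s,M\}$, the clipped estimator satisfies
$$\mathbb E\mathcal E\le(s+1)L+\frac{T_q}{4(s-q)}.\tag{9}$$
In particular, the minimax excess risk is at most $\Psi$.

*Proof:* The mean of $\hat w_c$ is the minimizer in (3) for $(\mathbf A_c,\mathbf R^c,w_c^*)$. Apply (6), and then Lemma 1(a) with $\mathcal Q=\{b_1,\dots,b_q\}$. The squared bias is at most $T_q/(4(s-q))$.

The variance is at most $\tau\,\mathrm{tr}\,\mathbf H^2\le\tau\,\mathrm{df}(\mathbf A_c,\mathbf R^c)$. By Lemma 1(c), its average over $c$ is at most $(s+1)L$. This proves (9). For the last claim take $s=q+\frac12\sqrt{T_q/L}$, or let $s\downarrow q$ if $T_q=0$. ∎

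*Corollary 1:* In the setting of Theorem 1 with Gaussian noise, an estimator that does not know the profile satisfies $\mathbb E\mathcal E\le\Psi+L+C\tau\log M$. Each task uses only its own labels.

*Proof:* We use the following result [16, Thm. 2.1]. Given $Y\sim\mathcal N(\mu,\sigma^2\mathbf I)$ and $M$ fixed matrices $\mathbf S_i$ of operator norm at most one, a convex combination $\hat\mu$ of the $\mathbf S_iY$, computed by a quadratic program, satisfies
$$\mathbb E\|\hat\mu-\mu\|^2\le\min_i\mathbb E\|\mathbf S_iY-\mu\|^2+C\sigma^2\log M.$$
Each task applies this to ordinary least squares and the clipped estimators with $s=1,\dots,M-1$.

Let $q$ attain (1) and put $s=q+1+\lfloor\frac12\sqrt{T_q/L}\rfloor$. Then (9) is at most $\Psi+L$. If this $s$ exceeds $M-1$, ordinary least squares meets the same bound, since $ML\le(s+1)L$. ∎

*Remark 1:* Lemma 1 makes no assumption on the matrices. If $q$ tasks submit forged PSD matrices, even after seeing all honest features, we place them in $\mathcal Q$. Then (9) bounds the contribution of the honest tasks, provided that $T_q$ bounds each honest head's total interference with the other honest tasks. Task identities are also unnecessary: equally sized local datasets can be treated as separate tasks, with datasets that share a head counted as exceptions.

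*Remark 2:* The iteration can be stopped early. Every iterate dominates the limit, so the variance bound is unchanged. Moreover, $s\|w_c^*\|^2_{\mathbf R_{t+1}}\le q\|w_c^*\|^2_{\mathbf R_t}+T_q$. Stopping at step $t$ therefore adds at most $\frac14(q/s)^t\|w_c^*\|^2_{\mathbf R_0}$ to the bound on the squared bias.

### B. Random features with intra-task heterogeneity

The next result permits $n_0\ll d$. It requires a bounded regression function, but no concentration of $\mathbf A_c$. The proof adapts the leave-one-out method of [17], [18] to samples that are not identically distributed.

*Theorem 2:* Suppose that Assumption 1 holds and $|z^Tw_c^*|\le B$ almost surely for $z\sim\bar Q^c$. Let $\hat f_c(z)$ be the truncation of $z^T\hat w_c$ to $[-B,B]$, where $\hat w_c$ is the clipped estimator. For every $n_0\ge1$ and every integer $0\le q<\min\{s,M\}$,
$$\mathbb E\mathcal E\le(2\sigma^2+16B^2)\frac{(s+1)d}{n}+\frac{9T_q}{4(s-q)}.$$

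*Proof:* Fix $c$ and write $w=w_c^*$. Condition on the features of the other tasks, which determine $\mathbf R^c$. Let $(z_j,y_j)$ be the samples of task $c$. For $\eta>0$ put
$$\mathbf P=n_0\mathbf R^c+\eta\mathbf I,\qquad \mathbf G=\mathbf P+\sum_jz_jz_j^T,\qquad v=\mathbf G^{-1}\mathbf Pw.$$
The estimator $\mathbf G^{-1}\sum_jz_jy_j$ has error $-v+\mathbf G^{-1}\sum_jz_j\epsilon_j$ and tends to $\hat w_c$ as $\eta\to0$. The truncated loss is at most $4B^2$, so it suffices to analyze this estimator.

Fix $j$ and let $z'$ be an independent copy of $z_j$. Define
$$\mathbf G_j=\mathbf G-z_jz_j^T,\quad v_j=\mathbf G_j^{-1}\mathbf Pw,\quad p=\|z_j\|^2_{\mathbf G_j^{-1}},\quad p'=\|z'\|^2_{\mathbf G_j^{-1}},$$
and $\lambda_j=\|z_j\|^2_{\mathbf G^{-1}}=p/(1+p)$. From $\mathbf Gv=\mathbf G_jv_j$ we obtain
$$v=v_j-\mathbf G_j^{-1}z_j(z_j^Tv),\qquad z_j^Tv_j=(1+p)z_j^Tv.$$

On the event $\Omega=\{p\le1,\ p'\le1\}$, Cauchy–Schwarz gives $|z'^Tv|\le|z'^Tv_j|+|z_j^Tv|$. Exchanging $z_j$ and $z'$ gives
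$$\mathbb E\big[(z'^Tv_j)^2\mathbb 1_{p'\le1}\big]=\mathbb E\big[(z_j^Tv_j)^2\mathbb 1_{p\le1}\big]\le4\,\mathbb E(z_j^Tv)^2.$$
By Minkowski's inequality, $\mathbb E[(z'^Tv)^2\mathbb 1_\Omega]\le9\,\mathbb E(z_j^Tv)^2$.

Given all features, the noise part of the prediction at $z'$ is centered and has variance at most $\sigma^2p'$. The same exchange gives
$$\mathbb E[p'\mathbb 1_\Omega]\le2\,\mathbb E\lambda_j,\qquad 1-\mathbb P(\Omega)\le2\,\mathbb P(\lambda_j>1/2)\le4\,\mathbb E\lambda_j.$$
Truncation does not increase the loss on $\Omega$, and the loss is at most $4B^2$ elsewhere. The expected loss at $z'$ is therefore at most
$$9\,\mathbb E(z_j^Tv)^2+(2\sigma^2+16B^2)\,\mathbb E\lambda_j.$$

Averaging over $j$ gives the risk under $\bar Q^c$. By (6), $\sum_j(z_j^Tv)^2\le\frac14\|w\|^2_{\mathbf P}$. Also $\sum_j\lambda_j\le\mathrm{df}(\mathbf A_c,\mathbf R^c)$. Let $\eta\to0$ and remove the conditioning. The risk of task $c$ is at most
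$$\frac94\,\mathbb E\|w\|^2_{\mathbf R^c}+\frac{2\sigma^2+16B^2}{n_0}\,\mathbb E\,\mathrm{df}(\mathbf A_c,\mathbf R^c).$$
Lemma 1(a), with the nonrandom set $\{b_1,\dots,b_q\}$, gives $\mathbb E\|w\|^2_{\mathbf R^c}\le T_q/(s-q)$. Average over $c$ and apply Lemma 1(c). ∎

## V. Excess Risk Lower Bound

The following bounds apply to all estimators, including centralized ones that see every label.

*Theorem 3:* Let the noise be Gaussian.

(a) For the $(q,0)$-profile and $n_0\ge d$, the largest minimax excess risk over deterministic features is exactly $(q+1)L$.

(b) There is an absolute constant $C_0$ with the following property. For every profile with $\Psi\ge C_0\tau\log M$, there are matrices $\{\mathbf\Lambda^c\}$ such that the minimax excess risk is at least $\Psi/C$ for any features with these second moments.

Since $\Psi\ge L$, the condition in (b) holds for all profiles once $d\ge C_0M\log M$. We use a standard consequence of Fano's inequality.

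*Lemma 2:* Let $\mathbf\Lambda^c=\mathbf E_c\mathbf E_c^T$, where each $\mathbf E_c$ has orthonormal columns and there are $D\ge40$ columns in total. Write $\theta=(\mathbf E_c^Tw_c)_c\in\mathbb R^D$, and let $\gamma^2\le\tau/100$. Suppose that, for at least half of the $\xi\in\{\pm1\}^D$, a given class contains heads with $\|\theta-\gamma\xi\|\le\gamma\sqrt D/4$. Then, under Gaussian noise, the minimax excess risk over this class is at least $\gamma^2D/(32M)$.

*Proof:* Projecting a predictor onto the linear functions in $L^2(\bar Q^c)$ does not increase its risk. We may therefore take the loss to be $\|\hat\theta-\theta\|^2/M$.

A Hamming ball of radius $D/4$ contains at most a fraction $e^{-D/8}$ of the cube. Greedy selection gives at least $e^{D/8}/2$ of the specified sign vectors at pairwise Hamming distance at least $D/4$. Their parameters satisfy
$$\gamma\sqrt D/2\le\|\theta-\theta'\|\le5\gamma\sqrt D/2.$$
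The Kullback–Leibler divergences equal $\|\theta-\theta'\|^2/(2\tau)\le D/32$. By Fano's inequality, for one of these parameters the error is at least $\gamma\sqrt D/4$ with probability at least $1/2$. ∎

*Proof of Theorem 3:* For (a), give $q+1$ tasks the second moment $\mathbf I$ and unrestricted heads. Give the others zero features and heads. This is a Gaussian location model of dimension $(q+1)d$, with minimax excess risk $(q+1)L$. Theorem 1 gives the upper bound.

For (b), the profile may spread its mass over many scales. We place the tasks on a binary tree and let their feature subspaces overlap at every level.

*Step 1: Mass of the profile.* Put $\rho=\Psi/2$ and $h=\lfloor\log_2M\rfloor$. For $1\le l\le h$, let
$$p_l=\min\{1,\Delta_{2^l-1}/\rho\},\qquad S=1+\sum_{l=1}^h2^{l-1}p_l.$$
Let $q$ count the entries $\Delta_j\ge\rho$. Grouping the indices $2^l-1\le j\le2^{l+1}-2$ gives
$$q+1+T_q/\rho=1+\sum_j\min\{1,\Delta_j/\rho\}\le2S.$$
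The left side is at least $\rho/L$. Otherwise both $(q+1)L$ and $\sqrt{LT_q}$ would be below $\rho$, contradicting (1). Hence $S\ge\Psi/(4L)$.

*Step 2: Dimensions.* Put $a=\lceil60\log M\rceil$ and $r=\lfloor\Psi/(24a\tau)\rfloor$. For large $C_0$ we have $r\ge1$, so $ar\ge\Psi/(48\tau)$. Starting from $d_0=r$, define
$$x_l=\frac{p_ld_{l-1}}r,\qquad e_l=\min\{d_{l-1},\lfloor x_ld_{l-1}\rfloor\},\qquad d_l=2d_{l-1}-e_l.$$
We claim that $ad_h\le d$.

First, $x_l\le2$ for all $l$. Indeed, $x_1\le1$. If $x_l\ge1$, then $d_l=d_{l-1}$ and $x_{l+1}\le x_l$. If $x_l<1$, then $x_{l+1}\le2x_l$.

Next let $\nu_l=2^lr/d_l$. Both $d_l$ and $\nu_l$ are nondecreasing, $\nu_0=1$, and $\nu_{l-1}x_l=2^{l-1}p_l$. If $e_l\ge1$, then $e_l\ge x_ld_{l-1}/2$, so
$$\nu_l-\nu_{l-1}=\nu_{l-1}e_l/d_l\ge2^{l-1}p_l/4.$$
If $e_l=0$, then $x_l<1/d_{l-1}$, so $2^{l-1}p_l\le\nu_h/d_{l-1}$. The dimension doubles at each such level, so these terms sum to at most $2\nu_h$.

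Consequently $S\le1+4(\nu_h-1)+2\nu_h\le6\nu_h$, and
$$ad_h=\frac{2^har}{\nu_h}\le\frac{6Mar}{S}\le\frac{ML}\tau=d.$$

*Step 3: Subspaces.* We construct $2^l$ isometries from $\mathbb R^{ar}$ into $\mathbb R^{ad_l}$, starting from the identity at $l=0$. At level $l$, draw two independent uniformly random orthogonal maps of $\mathbb R^{ad_{l-1}}$. Each isometry from level $l-1$ yields two new ones:

- Apply the first map and embed into the first $ad_{l-1}$ coordinates of $\mathbb R^{ad_l}$.
- Apply the second map and embed into the last $ad_{l-1}$ coordinates.

The two coordinate blocks share $ae_l$ coordinates. The final isometries $\mathbf E_c$ are indexed by the $2^h$ binary strings of choices. Set $\mathbf\Lambda^c=\mathbf E_c\mathbf E_c^T$, and give any remaining tasks zero features and heads.

Say that $b$ and $c$ are at distance $l$ if $l$ is the last level at which their choices differ. Each $c$ has $2^{l-1}$ tasks at distance $l$. Later levels apply the same isometry to both and leave $\mathbf E_b^T\mathbf E_c$ unchanged.

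A uniformly random rank-$i$ orthogonal projection of $\mathbb R^m$ multiplies the squared norm of a fixed vector by at most $4i/m$, except with probability at most $e^{-i/2}$ [19, Lemma 2.2]. Let $b$ and $c$ be at distance $l$, and fix $\xi_c$. Apply this fact to the level-$l$ map of $c$ and the shared coordinates. Then apply it to the independent level-$l$ map of $b$ and its $ar$-dimensional subspace. Except with probability at most $2e^{-a/2}$,
$$\|\mathbf E_b^T\mathbf E_c\xi_c\|^2\le\frac{4e_l}{d_{l-1}}\cdot\frac{4r}{d_{l-1}}\|\xi_c\|^2\le16p_l\|\xi_c\|^2.\tag{10}$$
If $e_l=0$, the left side is zero.

*Step 4: Heads.* Let $w_c=\gamma\mathbf E_c\xi_c$, where $\xi_c\in\{\pm1\}^{ar}$ and $\gamma^2=\Psi/(4800ar)\le\tau/100$. Since $2M^2e^{-a/2}\le1/2$, some realization of the maps satisfies (10) for all pairs, for at least half of the sign vectors $\xi=(\xi_c)_c$.

For these vectors, tasks at distance $l$ satisfy
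$$\|w_c\|^2_{\mathbf\Lambda^b}\le p_l\rho\le\Delta_{2^l-1}.$$
List the other tasks by increasing distance, with the zero-feature tasks last. Those at distance $l$ occupy positions at most $2^l-1$, so the heads are admissible. Lemma 2 with $D=2^har\ge Mar/2$ completes the proof. ∎

*Remark 3:* In (b), the features can be drawn uniformly from the columns of $\pm\sqrt{ar}\,\mathbf E_c$. They are then centered, and $|z^Tw_c|\le\sqrt\Psi$. Under the condition of (b), Theorem 2 is thus also optimal up to a constant when $\Psi\le B^2=\mathcal O(\sigma^2)$.

*Remark 4:* We do not compare with [2, Cor. 1], according to which centering makes the bias of fixed-weight augmentation vanish as $n$ grows. That statement needs further hypotheses. For two tasks with standard normal scalar features and equal weights, the augmented estimator converges to $w_c^*/2$.

## VI. Unknown Representation

Now suppose that the learner sees raw features in $\mathbb R^d$ and that the heads lie in an unknown subspace of dimension $k\le\min\{d,M\}$. Without orthogonality, the benchmark is the parameter-counting rate
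$$V=\frac{\sigma^2k(d+M)}n,$$
which is obtained up to logarithms in [8]. Theorem 1 ignores the subspace. The next result uses both structures.

*Theorem 4:* Let the features be deterministic and the noise Gaussian. Suppose that Assumption 1 holds and that $[w_1^*,\dots,w_M^*]$ has rank at most $k$.

(a) For each $q$ with $T_q<\infty$, clipping followed by a semidefinite program achieves
$$\mathbb E\mathcal E\le4(q+1)L+4\sqrt{VT_q/M}.$$

(b) Take the $(q,\Delta)$-profile with $q<k\le M\le d\le n_0$. If $C_1L\log M\le\sqrt{\Delta V}\le V$ for a sufficiently large absolute constant $C_1$, then the largest minimax excess risk over the features has order $(q+1)L+\sqrt{\Delta V}$.

For example, let $q=0$, $\Delta=L$, and $M=k^2\le d$. Both $V$ and $\Psi$ have order $kL$, whereas (a) gives $\mathcal O(\sqrt k\,L)$.

*Proof of (a):* Put $s=2(q+1)$ and $\mathbf R=\mathbf R([M],s)$. Lemma 1(a) with $\mathcal Q=\{c,b_1,\dots,b_q\}$ shows that $v_c=\mathbf R^{1/2}w_c^*$ satisfies
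$$\|v_c\|^2\le\rho:=T_q/(q+1).$$
The data of task $c$ give $Y_c=\theta_c+\sqrt\tau g_c$, where $\theta_c=\mathbf A_c^{1/2}w_c^*$ and $g_c$ is standard Gaussian on the range of $\mathbf A_c$. The loss is $\frac1M\sum_c\|\hat\theta_c-\theta_c\|^2$.

Let $\mathbf H_c$ be the matrix in (4) for $(\mathbf A_c,\mathbf R)$, and let $\mathbf P_c$ project onto its eigenspaces with eigenvalue at most $1/2$. Estimate $(\mathbf I-\mathbf P_c)\theta_c$ by $(\mathbf I-\mathbf P_c)Y_c$. The rank of $\mathbf I-\mathbf P_c$ is at most $2\,\mathrm{tr}\,\mathbf H_c$, so by Lemma 1(b) this part costs at most $2sL=4(q+1)L$.

Since $\mathbf P_c\preceq2(\mathbf I-\mathbf H_c)$, equations (4) and (8) give
$$\sum_c\mathbf A_c^{1/2}\mathbf P_c\mathbf A_c^{1/2}\preceq2s\mathbf R.$$
Hence $\mathbf J_c=\mathbf P_c\mathbf A_c^{1/2}(\mathbf R^+)^{1/2}$ satisfies $\mathbf P_c\theta_c=\mathbf J_cv_c$ and $\sum_c\mathbf J_c^T\mathbf J_c\preceq2s\mathbf I$.

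Let $\mathcal K$ consist of the $d\times M$ products $\mathbf B\mathbf U$, of any inner dimension, with $\|\mathbf B\|_F^2\le k$ and columns $\|u_c\|^2\le\rho$. These are the off-diagonal blocks of PSD matrices whose first diagonal block has trace at most $k$ and whose second has diagonal entries at most $\rho$. Thus $\mathcal K$ is compact, convex, and semidefinite representable. It contains $[v_1,\dots,v_M]$, as one sees by taking for $\mathbf B$ an orthonormal basis of the span of the $v_c$.

Choose $[\hat v_c]\in\mathcal K$ to minimize $\sum_c\|\mathbf P_cY_c-\mathbf J_c\hat v_c\|^2$, and estimate $\mathbf P_c\theta_c$ by $\mathbf J_c\hat v_c$. Let $\mathbf\Gamma$ have columns $\mathbf J_c^Tg_c$. First-order optimality gives
$$\mathbb E\sum_c\|\mathbf J_c(\hat v_c-v_c)\|^2\le\sqrt\tau\,\mathbb E\sup_{\mathbf X\in\mathcal K}\langle\mathbf\Gamma,\mathbf X\rangle.\tag{11}$$

As in the analysis of max-norm classes [20], we reduce the supremum to sign vectors. The PSD form of Grothendieck's inequality [21] states that, for PSD $\mathbf F$ and vectors $\|u_c\|\le1$,
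$$\sum_{b,c}F_{bc}\langle u_b,u_c\rangle\le\frac\pi2\max_{\xi\in\{\pm1\}^M}\xi^T\mathbf F\xi.$$
Taking $\mathbf F=\mathbf\Gamma^T\mathbf\Gamma$ yields
$$\langle\mathbf\Gamma,\mathbf B\mathbf U\rangle\le\sqrt k\,\|\mathbf\Gamma\mathbf U^T\|_F\le\sqrt{\pi k\rho/2}\,\max_\xi\|\mathbf\Gamma\xi\|.$$
Each $\mathbf\Gamma\xi$ is centered Gaussian with covariance at most $2s\mathbf I$. Gaussian concentration over the $2^M$ sign vectors gives
$$\mathbb E\max_\xi\|\mathbf\Gamma\xi\|\le\sqrt{2s}\big(\sqrt d+\sqrt{2M\log2}\big)\le\sqrt{5s(d+M)}.$$
Finally, $s\rho=2T_q$ and $\tau k(d+M)=MV$. So (11), divided by $M$, is at most $\sqrt{5\pi VT_q/M}\le4\sqrt{VT_q/M}$. ∎

*Proof of (b):* The upper bound follows from (a). The instance in Theorem 3(a) has rank at most $q+1\le k$, which gives the lower bound $(q+1)L$. It remains to obtain a constant multiple of $\Phi=\sqrt{\Delta V}$.

Note that $kL\le V\le2kL$. For a small absolute constant $\kappa$, put
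$$r=\lfloor\kappa\Phi/\tau\rfloor,\qquad \mu=\frac{rM}{kd}=\frac{r\tau}{kL}.$$
If $C_1$ is large in terms of $\kappa$, the hypotheses imply
$$\max\Big\{40,\ \log M,\ \frac{\kappa\Phi}{2\tau}\Big\}\le r\le d,\qquad \frac{\log M}k\le\mu\le\frac{2\kappa\Phi}V\le2\kappa.$$
The constants $C$ below do not depend on $\kappa$.

Choose unit vectors $u_1,\dots,u_M\in\mathbb R^k$ with
$$\langle u_b,u_c\rangle^2\le\frac{C\log M}k\quad(b\ne c),\qquad \sum_b\langle u_b,u_c\rangle^2\le\frac{CM}k.$$
Normalized random sign vectors have these properties with positive probability, by Hoeffding's inequality and the bound $C(\sqrt k+\sqrt M)$ on the norm of a random sign matrix [22].

Let $\mathbf E_c:\mathbb R^r\to\mathbb R^d$ be independent uniformly random isometries. Set $\mathbf\Lambda^c=\mathbf E_c\mathbf E_c^T$ and $\gamma^2=\tau/100$. For $\xi_i\in\{\pm1\}^r$, define
$$w_c=\gamma\sum_{i\in[M]}\langle u_i,u_c\rangle\mathbf E_i\xi_i.$$
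These heads have rank at most $k$, and
$$\mathbf E_b^Tw_c=\gamma\langle u_b,u_c\rangle\xi_b+\gamma\zeta_{bc},\qquad \zeta_{bc}=\mathbf E_b^T\sum_{i\ne b}\langle u_i,u_c\rangle\mathbf E_i\xi_i.$$

For fixed $\xi$, the vectors $\mathbf E_i\xi_i$ are independent and uniform on the sphere of radius $\sqrt r$ in $\mathbb R^d$. Given $\mathbf E_b$, the vector $\zeta_{bc}\in\mathbb R^r$ is therefore sub-gaussian with variance proxy at most $C(r/d)(M/k)=C\mu$. Its squared norm exceeds $C\mu(r+t)$ with probability at most $e^{-t}$ [22].

Since $r\ge\log M$, with probability at least $1/2$ we have $\|\zeta_{bc}\|^2\le C\mu r$ for all $b,c$. Fix isometries for which this holds for at least half of the $\xi$. For those $\xi$ and small enough $\kappa$,
$$\|\mathbf E_c^Tw_c-\gamma\xi_c\|^2\le\frac{\gamma^2r}{16},\qquad \|w_c\|^2_{\mathbf\Lambda^b}\le C\gamma^2r\mu\le\frac{C\kappa^2\Phi^2}V\le\Delta\quad(b\ne c).$$
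Lemma 2 with $D=Mr$ gives the lower bound $\gamma^2r/32\ge\kappa\Phi/6400$. ∎

## VII. Conclusions

Feature heterogeneity remains useful when the interfering tasks are unknown. Its worst-case value is determined by the sorted interference profile through (1), and a clipped augmentation computed without labels attains it. The same construction improves the rate for learning an unknown representation.

Our optimality statements are worst-case over the feature geometry, and we have not proved a matching general lower bound below the level $\tau\log M$. For an unknown representation, the results cover deterministic features, and optimality is proved only in the range of Theorem 4(b).
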